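# ON CONTINUITY AND STRONG STABILITY IN ITERATED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

In a local decomposition method the first phase is a nonconvex parametric problem, and strong stability in the sense of Kojima is a known sufficient condition for its solution to continue. We prove that for generic $C^\infty$ data, with any number of parameters, the condition is also necessary. For an open and dense set of data, every continuous branch of Fritz John points over an open parameter set satisfies the Mangasarian-Fromovitz condition and is strongly stable at each of its points. For a residual set of data, a global version holds: solutions can be followed in a compact set, without jumps and to any accuracy, along every polygonal path in a parameter domain only if strongly stable points form a covering of that domain. It follows that, generically, continuity alone makes iterated stationary points stationary and iterated local minima locally minimal. For local minima with any number of stages we obtain the same conclusion, under a stagewise Mangasarian-Fromovitz condition, for almost all perturbations in a class that preserves the block structure.

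## 1. Introduction

Let $f$, $h_i$ $(i\in I)$ and $g_j$ $(j\in J)$ be finitely many $C^\infty$-functions of $(x,y)\in\mathbb R^n\times\mathbb R^m$, with $n,m\ge1$, and let $N_0\subset\mathbb R^m$. Consider the problem

$$\min\{f(x,y)\mid x\in M(y),\ y\in N_0\},\tag{P}$$

$$M(y)=\{x\mid h_i(x,y)=0,\ i\in I,\quad g_j(x,y)\le0,\ j\in J\}.$$

A local decomposition method first assigns to $y$ a stationary point or a local minimum $x(y)$ of

$$\min_x\{f(x,y)\mid x\in M(y)\}.\tag{$P_y$}$$

It then treats the problem

$$\min\{\phi(y)\mid y\in N_0\},\qquad \phi(y)=f(x(y),y).\tag{1.1}$$

Jongen, Möbert and Tammer [13] asked when the two phases produce a stationary point of (P) (their Problem A), and when they produce a local minimum (their Problem B). They answered the first question for Lipschitz branches with continuous multipliers. They answered the second under strong stability [14] and the Mangasarian-Fromovitz constraint qualification (MFCQ), and they showed by an example that continuity of $x(y)$ does not suffice for it.

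This leaves open how much room there is between continuity, which the method needs, and strong stability, which the theory assumes. We study two forms of this question.

*Problem C.* Through which points $(\hat x,\hat y)$ does there pass a continuous branch of solutions $x(y)$, defined for all $y$ near $\hat y$?

*Problem D.* Suppose that $x$ is needed only approximately and only along a path of parameters, and that it may depend on the whole path. When can jumps be avoided along every path?

EXAMPLE. For $f=x^4-xy$ the minimum $x(y)=(y/4)^{1/3}$ is continuous, but it is not strongly stable at $y=0$. This branch is destroyed by adding $-\epsilon x^2$ with $\epsilon>0$. For $\min\{x\mid x\ge y,\ x\ge-y\}$ the minimum $x(y)=|y|$ is strongly stable. At $y=0$ linear independence fails and the multipliers jump, and these features survive small perturbations. Thus a converse to Kojima's theorem needs some genericity, and it cannot conclude nondegeneracy or continuity of multipliers.

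Our answer to both problems is strong stability.

For an open and dense set of data, a continuous branch of Fritz John points passes through a point if and only if that point satisfies MFCQ and is strongly stable (Theorem 3.1). No constraint qualification is assumed and no parameter value is excluded.

For a residual set of data, a compact range for $x$ and a connected open set of parameters, there is an alternative (Theorem 4.1). Either strongly stable points form a finite covering of the parameter set, or there is one polygonal path along which every continuous curve $x(t)$ violates the optimality conditions by at least a fixed amount.

In §5 we deduce that, for the open and dense set of data, continuity suffices in Problems A and B. We also treat local minima with many stages under MFCQ, using only perturbations that preserve the structure of a dynamic program.

For one parameter, a generic answer to Problem C can be read off from the five types of Jongen, Jonker and Twilt [12], on which the theory of pathfollowing with jumps [7] rests. Restriction to generic lines does not settle the case $m>1$, because such lines miss all parameter sets of codimension two or more. Our proof uses no classification of singularities. It shows that a continuous branch carries a top-dimensional cohomology class, and that this forces it to fill a component of the manifold of Fritz John pairs.

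The manifold structure of Kuhn-Tucker pairs goes back to Kojima and Hirabayashi [15] and Schecter [16]. For stratifications of the Kuhn-Tucker set see Günzel [8]. The degree argument and the algebraic criterion used below are Kojima's [14].

Related converses start from stronger hypotheses. The Aubin property of the canonically perturbed primal-dual solution map implies strong regularity (Dontchev and Rockafellar [3]), and strong stability implies MFCQ (Günzel and Jongen [9]). Jiang et al. [11], extending Spingarn and Rockafellar [17], show that perturbation yields nondegeneracy for almost all $y$, but in general not for all $y$. The recent primal decomposition method of Zhai et al. [18] assumes a $C^1$ primal-dual branch.

## 2. Regular families

Write $z=(x,y)$, $\pi(z)=y$, $K=I\cup J$ and $r=|I|$, where $I$, $J$ and $\{0\}$ are disjoint. Put $c_0=f$, $c_i=h_i$ and $c_j=g_j$. We call $z$ feasible if $x\in M(y)$, and $J_0=J_0(z)$ denotes the set of active inequalities. Properties of $x$ in $(P_y)$ will also be attributed to $z$.

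Let $\mathbb S$ be the unit sphere of vectors $w=(w_k)$, $k\in\{0\}\cup K$, and define

$$W=\Big\{(z,w)\in\mathbb R^{n+m}\times\mathbb S\ \Big|\ z\text{ feasible},\ \sum_k w_kD_xc_k(z)=0,\ \ w_j\ge0,\ w_jg_j(z)=0,\ j\in J\Big\}.$$

No sign is prescribed for $w_0$. Let $W_+=W\cap\{w_0\ge0\}$ and $p(z,w)=z$. Then $\Sigma=p(W_+)$ is the set of *Fritz John points*. It is closed, it contains all local minima, and $p:W_+\to\Sigma$ is proper. We put $\Lambda(z)=\{w\mid(z,w)\in W_+\}$.

MFCQ holds at $z\in\Sigma$ iff $w_0>0$ on $\Lambda(z)$. In that case $z$ is stationary, and its Lagrange multipliers $u=(w_k/w_0)_{k\in K}$ form a compact polytope. MFCQ then persists nearby, with bounded multipliers. For $S\subset J$ we put

$$L=f+\sum_{k\in K}u_kc_k,\qquad A(u)=D_x^2L,\qquad J_+(u)=\{j\in J\mid u_j>0\},$$

$$T_S=\{\xi\in\mathbb R^n\mid D_xc_k\,\xi=0,\ k\in I\cup S\}.$$

We call $S$ *independent* if the gradients $D_xc_k$, $k\in I\cup S$, are linearly independent. If $u$ is a vertex of the multiplier polytope, then $J_+(u)$ is independent.

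The index of a quadratic form is its number of negative eigenvalues. A form on the zero space is nonsingular of index zero. A stationary point is *nondegenerate* if $J_0$ is independent, $J_+(u)=J_0$, and $A(u)|T_{J_0}$ is nonsingular. The index of this form is the index of the point. All other points of $\Sigma$ are called *degenerate*.

A stationary point $\hat x$ is *strongly stable* if there is a closed ball $B$ around $\hat x$ with the following property. Every problem that is sufficiently $C^2$-close on $B$ to the given one has exactly one stationary point in $B$, and this point tends to $\hat x$ as the perturbation tends to zero. For brevity, **stable** will mean strongly stable together with MFCQ.

Kojima [14] proved that a stationary point with MFCQ is strongly stable iff one of the following conditions holds.

(K1) $J_0$ is independent, and the forms $A(u)|T_S$, $J_+(u)\subset S\subset J_0$, are nonsingular with determinants of the same sign.

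(K2) For every multiplier $u$, the form $A(u)|T_{J_+(u)}$ is positive definite.

It suffices to check (K2) at the vertices. Indeed, if $u=\sum t_lu^l$ is a convex combination with all $t_l>0$, then $A(u)=\sum t_lA(u^l)$ and $T_{J_+(u)}\subset T_{J_+(u^l)}$.

Nondegenerate points are stable, and both conditions persist at nearby points of $\Sigma$. Hence the set $\Sigma_s$ of stable points is open in $\Sigma$. By the definition of strong stability, $\pi:\Sigma_s\to\mathbb R^m$ is a local homeomorphism.

Equality constraints require two more notions. Let $C\subset\Sigma$ be the closed set of feasible points with $\operatorname{rank}D_xh<r$. It is empty if $r=0$. We call $z\in C$ a *turning point* if all of the following hold:

- $J_0(z)=\emptyset$ and $\operatorname{rank}D_xh=r-1$.
- If $\lambda\neq0$ and $\lambda^\top D_xh=0$, the restriction $Q$ of $D_x^2(\lambda^\top h)$ to $\ker D_xh$ is nonsingular.
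- The restriction $\ell$ of $D_xf$ to $\ker D_xh$, written as a column, satisfies $\ell^\top Q^{-1}\ell\ne0$.

We now describe the generic class. Let $E$ be the vector space of formal values, gradients and Hessians of $1+|K|$ functions on $\mathbb R^n$, and let

$$\Theta:\mathbb R^{n+m}\to E,\qquad \Theta(z)=\big(c_k(z),D_xc_k(z),D_x^2c_k(z)\big)_k .$$

There are semialgebraic subsets $E_{\rm even}$, $E_{\rm odd}$, $E_{\rm deg}$, $E_h$, $E_C$, $E_T$ of $E$ which express, in this order, the following properties: nondegenerate of even index, nondegenerate of odd index, degenerate, $h=0$, membership in $C$, turning point.

In $E\times\mathbb S$ we consider the zero sets $G_{S,R}$ of the maps

$$\Big(\sum_kw_kD_xc_k,\ (c_k)_{k\in I\cup S},\ (w_k)_{k\in R}\Big),\qquad S\subset J,\quad R\subset\{0\}\cup J.\tag{2.1}$$

On $E\times\mathbb S$ these maps have zero as a regular value. We also consider the set $G_C$ of pairs formed by a jet in $E_C$ and one of its Fritz John multipliers with $w_0>0$.

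Fix a finite semialgebraic $C^\infty$ Whitney stratification $\mathcal S$ of $E$ with two properties.

(i) Each of the six subsets of $E$ is a union of strata.

(ii) Over each stratum, each of the sets $G_{S,R}$ and $G_C$ is a finite union of manifolds that project submersively to the stratum.

A partition with these properties is obtained from the semialgebraic Sard theorem by descending induction on the dimension. Both properties survive refinement, so we may pass to a Whitney refinement (cf. [1, Chapter 9]). Note that $\mathcal S$ does not depend on $m$.

The family $(P_y)$ is called **regular** if $\Theta$ is transversal to all strata of $\mathcal S$. In §4 we also need the following condition.

(F) Every problem $(P_y)$ has only finitely many degenerate Fritz John points.

LEMMA 2.1. *The regular families form an open and dense set in the strong $C^\infty$-topology. Those which also satisfy* (F) *form a residual set.*

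*Given any data, add to each $c_k$ a polynomial in $x$ of degree at most $d$. For almost all coefficients the resulting family is regular if $d\ge2$, and it also satisfies* (F) *if $d\ge3m+2$.*

PROOF. Density follows from the jet transversality theorem [6]. Openness holds because transversality to a Whitney stratification of a closed set is an open condition [5]. For $d\ge2$ the perturbed map $\Theta$ is a submersion with respect to the coefficients, so the parametric transversality theorem applies.

For (F) we first check that

$$\operatorname{codim}E_{\rm deg}\ge n+1.\tag{2.2}$$

Suppose that $k$ constraints, including the equalities, are active. If their gradients are dependent, the codimension is at least $k+\max(0,n-k+1)\ge n+1$. If they are independent, activity and stationarity give codimension $k+(n-k)$. A vanishing multiplier or a singular restricted Hessian adds one.

Now consider $m+1$ distinct points $x^0,\dots,x^m$ and a common parameter $y$. These are $(m+1)n+m$ variables, while degeneracy of all the points has codimension at least $(m+1)(n+1)$. By the multijet transversality theorem [6], no such configuration exists for a residual set of data.

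Finally, arbitrary 2-jets at $m+1$ points can be interpolated in degree $3m+2$. For each point, multiply a quadratic by the cubes of $m$ affine functions that vanish at the other points. Parametric transversality now gives the last assertion. ■

LEMMA 2.2. *For a regular family the following hold.*

a. *The degenerate points, which include $C$, form a finite union of manifolds of dimension at most $m-1$.*

b. *The full derivative $Dh$ has rank $r$ wherever $h=0$.*

c. *If $r<n$, the set $\{(z,w)\in W\mid z\in C,\ w_0>0\}$ has dimension at most $m-2$.*

d. *$W$ is a topological $m$-manifold without boundary. Near each of its zeros, $w_0$ is one of the coordinates of a chart of $W$.*

e. *If $E'$ is a union of strata and $\Theta(z)\in\operatorname{cl}E'$, then $z\in\operatorname{cl}\Theta^{-1}(E')$.*

PROOF. Statements a and b follow from (i) and (2.2). By (ii), the map $\Theta\times\mathrm{id}$ is transversal to all the pieces of $G_C$ and $G_{S,R}$.

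For c we may assume $r\ge1$. Fix the active set $S$. The multiplier then has $r+|S|$ degrees of freedom. For a given multiplier, the jet is subject to $r+|S|$ conditions on the values, $n$ conditions that determine $D_xf$, and a rank condition of codimension $n-r+1\ge2$. Hence $\dim G_C\le\dim E-n-2$, which gives c.

For d, take a point of $W$. Put $S=J_0$, and let $R$ consist of the indices $k\in\{0\}\cup J$ with $w_k=0$. By transversality, the components of (2.1) are part of a local coordinate system on $\mathbb R^{n+m}\times\mathbb S$. In these coordinates $W$ is described by the vanishing of $n+r$ coordinates and, for each $j\in J$, by one of the conditions

$$g_j=0,\qquad w_j=0,\qquad (g_j,w_j)\in\{(s,t)\mid s\le0\le t,\ st=0\}.$$

The last set is homeomorphic to a line. Thus $W$ is a manifold of dimension $(n+m+|K|)-n-r-|J|=m$. If $0\in R$, then $w_0$ is a free coordinate.

For e, Sard's theorem provides arbitrarily small closed balls $B$ around $z$ such that $\Theta|\partial B$ is also transversal to $\mathcal S$. For all $e$ in a small ball $O$ around $0\in E$, the map $\Theta+e$ is then transversal to $\mathcal S$ on $B$ and on $\partial B$.

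Pull back $\mathcal S$ to $\operatorname{int}B\times O$ and $\partial B\times O$ by the submersion $(z',e)\mapsto\Theta(z')+e$. This gives a Whitney stratification of $B\times O$. The projection to $O$ is proper and is a submersion on each stratum. By Thom's first isotopy lemma [5], its fibres are homeomorphic by maps that preserve strata. For some $e\in O$ we have $\Theta(z)+e\in E'$. Hence $\Theta(B)$ meets $E'$ as well. ■

LEMMA 2.3. *Let the family be regular and $1\le r\le n$.*

a. *Every point of $C$ is a limit of turning points.*

b. *If $\hat z$ is a turning point, there is a smooth function $\beta$ near $\hat y$, with $\beta(\hat y)=0$ and $D\beta(\hat y)\ne0$, such that $\beta(y)\ge0$ for all $(x,y)\in\Sigma$ near $\hat z$.*

PROOF. A jet in $E_C$ can be moved into $E_T$ by arbitrarily small changes of the values $g_j$, of $D_xh$, of the Hessians of $h$, and of $D_xf$, in this order. So a follows from Lemma 2.2e.

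For b, a linear change of $h$ allows us to assume that $D_xh_r(\hat z)=0$ and that $D_xh_1,\dots,D_xh_{r-1}$ are independent. By the Morse lemma with parameters, the manifold $\{x\mid h_1=\dots=h_{r-1}=0\}$ has local coordinates $t$, depending on $y$, in which

$$h_r=\tfrac12t^\top Qt-\beta(y).$$

Here $\beta(\hat y)=0$, and $D\beta(\hat y)=-D_yh_r(\hat z)\ne0$ by Lemma 2.2b.

Let $\ell(t,y)\neq0$ be the gradient of $f$ with respect to $t$. At a nearby Fritz John point we have $Qt=s\ell$ for some real $s$. Therefore $\beta(y)=\frac12s^2\,\ell^\top Q^{-1}\ell$. The last factor has a fixed sign near $\hat z$. Replacing $\beta$ by $-\beta$ if necessary, we obtain b. ■

## 3. Problem C: Continuous branches

We write $H_c^k$ for Alexander-Spanier cohomology with compact supports and coefficients in $\mathbb Z_2$. The following standard facts will be used for locally compact subsets of Euclidean spaces (cf. [2] for (T1)–(T3) and [10] for (T4)).

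(T1) If $Z'$ is closed in $Z$, the sequence
$$H_c^{m-1}(Z')\to H_c^m(Z\setminus Z')\to H_c^m(Z)\to H_c^m(Z')$$
is exact. Moreover $H_c^k(Z')=0$ for $k>\dim Z'$.

(T2) A proper continuous surjection with contractible fibres induces isomorphisms on $H_c^k$ (Vietoris-Begle).

(T3) A closed subset $Z$ of a topological $m$-manifold $N$ without boundary has $H_c^m(Z)\neq0$ iff it contains a component of $N$. This is the duality $H_c^m(Z)\cong H_0(N,N\setminus Z)$.

(T4) In a connected $m$-manifold, the complement of a closed set of dimension at most $m-2$ is connected and dense. A subset of a $k$-manifold has dimension $k$ only if it has interior points. A countable union of compact sets of dimension at most $k$ has dimension at most $k$.

The next lemma is the central step.

LEMMA 3.1. *Let the family be regular, and let $V\subset\mathbb R^m$ be open. Let $\Gamma\subset\Sigma$ be a connected, relatively closed subset of $\mathbb R^n\times V$. Suppose that $H_c^m(\Gamma)\ne0$ and that $\Gamma$ contains no turning point. Then $\Gamma$ is open in $\Sigma$, and MFCQ holds at all of its points.*

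PROOF. In this proof $W$, $W_+$, $\Sigma$ and $C$ are restricted to $y\in V$. Put $\tilde\Gamma=W_+\cap p^{-1}(\Gamma)$ and $\tilde C=W\cap p^{-1}(C)$. Both sets are closed in $W$.

Since $\dim C\le m-1$, (T1) gives $H_c^m(\Gamma\setminus C)\ne0$. In particular $r\le n$. For $z\in\Sigma\setminus C$ the convex cone generated by $\Lambda(z)$ contains no line, so $\Lambda(z)$ is contractible. By (T2) and (T3), the set $\tilde\Gamma\setminus\tilde C$ contains a component $W'$ of the manifold $W\setminus\tilde C$. This component is open in $W$, and $w_0\ge0$ on it. Lemma 2.2d therefore gives

$$w_0>0\quad\text{on }W'.\tag{3.1}$$

We claim that the closure of $W'$ does not meet $\tilde C$. For $r=0$ there is nothing to prove.

Let $r=n$. By Lemma 2.2b, the set $\{z\in\mathbb R^n\times V\mid h(z)=0\}$ is an $m$-manifold. By (T3) and connectedness, $\Gamma$ is one of its components, and so is open in it. If $\Gamma$ met $C$, it would contain turning points by Lemma 2.3a. Thus $\Gamma\cap C=\emptyset$, and the claim follows.

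Let $1\le r<n$, and let $W''$ be the component of $W_+$ that contains $W'$. It is a connected manifold with boundary $\{w_0=0\}$, so its interior is connected and dense in it. By Lemma 2.2c and (T4), the interior remains connected and dense after $\tilde C$ is removed. What remains is therefore $W'$. Hence $W''=\operatorname{cl}W'\subset\tilde\Gamma$.

Suppose that $W''$ contains a pair $(z,w)$ with $z\in C$. Choose turning points $z^\nu\to z$. Each has two opposite multipliers $\pm w^\nu$ supported on $I$. We may assume that $w^\nu\to w^*$, and then $\pm w^*\in\Lambda(z)$. The set $\Lambda(z)$ is the intersection of a convex cone with the sphere, so it is either connected or equal to $\{\pm w^*\}$. In both cases one of the pairs $(z,\pm w^*)$ lies in $W''$. Since $W''$ is open in $W_+$, we get $z^\nu\in\Gamma$ for large $\nu$. This contradiction proves the claim.

Consequently $W'$ is open and closed in $W$. For $z\in p(W')$ the set $\Lambda(z)$ is connected, so $\{z\}\times\Lambda(z)\subset W'$. Thus $p(W')$ and $p(W_+\setminus W')$ are complementary subsets of $\Sigma$. Both are closed, because $p$ is proper. Since $\Gamma$ is connected and contains $p(W')$, it equals $p(W')$. Hence $\Gamma$ is open in $\Sigma$, and (3.1) gives MFCQ. ■

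Two further lemmas lead from this topological information to Kojima's conditions.

LEMMA 3.2. *Let $U$ be a connected, relatively open subset of $\Sigma$ on which MFCQ holds. Suppose that $\pi:U\to\mathbb R^m$ is a local homeomorphism. Then the indices of all nondegenerate points of $U$ have the same parity.*

PROOF. For $v\in\mathbb R^K$ put $v_j^+=\max(v_j,0)$ and $v_j^-=\min(v_j,0)$. Kojima's map

$$F_y(x,v)=\Big(D_x^\top\Big[f+\sum_{i\in I}v_ih_i+\sum_{j\in J}v_j^+g_j\Big],\ -h,\ (v_j^--g_j)_{j\in J}\Big)$$

is continuous, and its zeros correspond to the Kuhn-Tucker pairs of $(P_y)$.

Each point of $U$ has a neighborhood $B\times V$, a product of balls with $B$ closed, in which $\Sigma$ is the graph of a continuous map $V\to\operatorname{int}B$ and the multipliers are bounded. For large $\kappa$, the Brouwer degree of $F_y$ on $\operatorname{int}B\times\{\|v\|<\kappa\}$ is thus independent of $y\in V$. By excision it depends only on the point of $U$ concerned. We obtain a locally constant, and hence constant, function on $U$.

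At a nondegenerate point the zero of $F_y$ is unique, and $F_y$ is smooth near it. Its Jacobian determinant is that of

$$\begin{pmatrix}A(u)&G\\-G^\top&0\end{pmatrix},$$

where the $k$ columns of $G$ are the active gradients. With $G^\top$ in place of $-G^\top$, the matrix is symmetric and nonsingular, and its index exceeds that of the point by $k$. So the degree is $(-1)^{\rm index}$. ■

LEMMA 3.3. *Let the family be regular, and let MFCQ hold at $z\in\Sigma$. If the indices of all nondegenerate points near $z$ have the same parity, then $z$ is stable.*

PROOF. By Lemma 2.2e, some open neighborhood $O$ of $\Theta(z)$ misses one of $E_{\rm even}$ and $E_{\rm odd}$. Let $\sigma$ be the other parity.

Take any stationary jet in $O$, a multiplier $u$ for it, and an independent set $S$ with $J_+(u)\subset S\subset J_0$. We claim that

$$A(u)|T_S\ \text{ is nonsingular and its index has parity }\sigma.\tag{3.2}$$

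To see this, give the constraints in $J_0\setminus S$ small negative values, and increase the multipliers $u_j$, $j\in S$, slightly. Adjust $D_xf$ to restore stationarity. Then adjust $D_x^2f$ so that the new Hessian of the Lagrangian is any prescribed matrix close to $A(u)$. The new jet lies in $O$, and it is nondegenerate if that matrix is nonsingular on $T_S$. So all nonsingular forms close to $A(u)|T_S$ have parity $\sigma$. A singular form is a limit of forms of both parities. This proves (3.2).

We return to the jet $\Theta(z)$. If $J_0$ is independent, (3.2) gives (K1). Suppose it is not. Let $u$ be a vertex of the multiplier polytope. Extend $S=J_+(u)$, one index at a time, to a maximal independent set $S'\subset J_0$. Each step passes to a hyperplane, so it lowers the index of $A(u)$ by zero or one. By (3.2) the index does not change.

Assume that this index is positive. Choose $\xi\in T_{S'}$ with $\xi^\top A(u)\xi<0$, and choose $j\in J_0\setminus S'$. By maximality, $D_xg_j$ vanishes on $T_{S'}$. In the jet, replace $D_xg_j$ by

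$$D_xg_j+t\,\xi^\top A(u),\qquad t\ne0\text{ small}.$$

The new jet lies in $O$. Since $u_j=0$, it still has the multiplier $u$, with the same matrix $A(u)$. Now $S'\cup\{j\}$ is independent, and its tangent space is the $A(u)$-orthogonal complement of $\xi$ in $T_{S'}$. On this space the index is lower by exactly one, which contradicts (3.2).

So $A(u)|T_S$ is positive definite at every vertex, and (K2) holds. ■

We can now answer Problem C.

THEOREM 3.1. *Let the family $(P_y)$ be regular, and let $\hat x$ be a Fritz John point of $(P_{\hat y})$. The following statements are equivalent.*

a. *There is a continuous function $x(y)$ on a neighborhood of $\hat y$ such that $x(\hat y)=\hat x$ and each $x(y)$ is a Fritz John point of $(P_y)$.*

b. *The point $\hat x$ satisfies MFCQ and is a strongly stable stationary point of $(P_{\hat y})$.*

PROOF. The definition of strong stability shows that b implies a.

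Assume a, and let $\Gamma$ be the graph of $x(y)$ over an open ball $V$ around $\hat y$. It is connected and closed in $\mathbb R^n\times V$, and $H_c^m(\Gamma)\cong H_c^m(V)\ne0$. It contains no turning point, by Lemma 2.3b. By Lemma 3.1, $\Gamma$ is open in $\Sigma$ and MFCQ holds on it. So Lemma 3.2 applies to $\Gamma$, and all nondegenerate points near $(\hat x,\hat y)$ belong to $\Gamma$. Lemma 3.3 gives b. ■

For a single problem we obtain a statement without any genericity assumption. It shows that the uniqueness requirement in Kojima's definition is automatic once a continuous choice exists.

COROLLARY 3.1. *Let $\hat x$ be a Fritz John point of an arbitrary problem with $C^\infty$ data. Perturb the objective and the constraints by polynomials of degree at most two. Then $\hat x$ is stable iff, for all small perturbations, a Fritz John point can be chosen that depends continuously on the coefficients and equals $\hat x$ at zero.*

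PROOF. Take the coefficients as the parameter $y$. Then $\Theta$ is a submersion, so the family is regular. ■

## 4. Problem D: Pathfollowing without jumps

We measure the violation of the optimality conditions by

$$\rho(z)=\sum_{i\in I}|h_i|+\sum_{j\in J}\max(g_j,0)+\min_w\Big(\Big\|\sum_kw_kD_xc_k\Big\|+\sum_{j\in J}|w_jg_j|\Big).$$

The minimum is taken over $w\in\mathbb S$ with $w_0\ge0$ and $w_j\ge0$, $j\in J$. The function $\rho$ is continuous, and its zero set is $\Sigma$. Normalizing $(1,u)$ shows that $\rho$ is at most the corresponding Kuhn-Tucker residual, for any multipliers $u$ of the correct signs. A lower bound for $\rho$ is therefore also a lower bound for that residual.

LEMMA 4.1. *Assume* (F). *Let $X\subset\mathbb R^n$ be compact, and let $\Delta$ be a compact convex set in a Euclidean space. Let $\xi^\nu:\Delta\to X$ and $\gamma^\nu:\Delta\to\mathbb R^m$ be continuous. Suppose that $\gamma^\nu\to\gamma$ and $\rho(\xi^\nu,\gamma^\nu)\to0$ uniformly. Then a subsequence of $(\xi^\nu)$ converges uniformly to a continuous map $\xi$ with $(\xi(t),\gamma(t))\in\Sigma$ for all $t$.*

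PROOF. By the Arzelà-Ascoli theorem it suffices to prove equicontinuity. Suppose it fails. Along a subsequence we then have $s^\nu,t^\nu\to t$, $\xi^\nu(s^\nu)\to\bar x$, and $\|\xi^\nu(t^\nu)-\xi^\nu(s^\nu)\|\ge\eta>0$.

Fix $\alpha\in(0,\eta)$. For large $\nu$ the segment $[s^\nu,t^\nu]$ contains a point at which $\|\xi^\nu-\bar x\|=\alpha$. In the limit, $(P_{\gamma(t)})$ has a Fritz John point at distance $\alpha$ from $\bar x$. So this problem has uncountably many Fritz John points. But the nondegenerate ones are isolated, and the others are finite in number by (F). ■

THEOREM 4.1. *Let the family be regular and satisfy* (F). *Let $X\subset\mathbb R^n$ be compact, and let $Y\subset\mathbb R^m$ be nonempty, open and connected. Then exactly one of the following statements holds.*

a. *There is a nonempty set $U\subset X\times Y$ of stable points such that $\pi:U\to Y$ is a covering with finitely many sheets.*

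b. *There are a polygonal path $\gamma:[0,1]\to Y$ and a number $\delta>0$ such that every continuous curve $\xi:[0,1]\to X$ satisfies $\max_t\rho(\xi(t),\gamma(t))\ge\delta$.*

*If $Y$ is simply connected, statement* a *means that there is a continuous function $x:Y\to X$ such that every $x(y)$ is stable for $(P_y)$.*

PROOF. Paths lift to a covering, so a excludes b. A covering of a simply connected domain is trivial, which gives the last assertion. We assume that b fails and prove a.

By a *lift* of a path $\gamma$ we mean a continuous curve in $\Sigma\cap(X\times Y)$ that projects to $\gamma$. By Lemma 4.1, every polygonal path in $Y$ has a lift.

*Step 1. Generic paths.* Call a pair $(y',y'')$ of distinct points *good* if the one-parameter family $t\mapsto(P_{(1-t)y'+ty''})$ is regular. The map $(x,t,y',y'')\mapsto(x,(1-t)y'+ty'')$ is a submersion. Hence almost all pairs are good, by parametric transversality. By Lemma 2.2a, for almost all $y$ the problem $(P_y)$ has no degenerate point.

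So there is a countable dense set $\mathcal D\subset Y$ over which no point is degenerate, and in which all pairs of distinct points are good. An independent random sequence with positive density on $Y$ has these properties almost surely.

A $\mathcal D$-path is a polygonal path in $Y$ with vertices in $\mathcal D$. Every lift of a $\mathcal D$-path lies in $\Sigma_s$. This is clear at the vertices, and on the open edges it is Theorem 3.1 with $m=1$. Since $\pi|\Sigma_s$ is a local homeomorphism, two curves in $\Sigma_s$ over the same path coincide if they agree at one time.

*Step 2. A starting point that works for all $\mathcal D$-paths.* Fix $y^0\in\mathcal D$. The set $\Sigma\cap(X\times\{y^0\})$ is compact and discrete, hence finite. Each closed $\mathcal D$-path based at $y^0$ therefore has a finite, positive number of lifts. These need not be closed. Choose such a path $\omega$ with the least number of lifts, and let $z^0$ be the end point of one of them.

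Every $\mathcal D$-path $\gamma$ from $y^0$ has a lift starting at $z^0$. Otherwise, traverse $\omega$, then $\gamma$, then $\gamma$ backwards. A lift of this closed path is determined by its part over $\omega$, and the lift of $\omega$ that ends at $z^0$ cannot be continued. So the new path would have fewer lifts than $\omega$.

Let $U$ be the component of $\Sigma_s\cap\pi^{-1}(Y)$ that contains $z^0$. It is an $m$-manifold and is open in $\Sigma$. It is covered by open sets which $\pi$ maps homeomorphically onto balls. Using a finite chain of such sets, we can join $z^0$ to any $z\in U\cap\pi^{-1}(\mathcal D)$ by a curve in $U$ that lies over a $\mathcal D$-path. By uniqueness, this curve is the lift starting at $z^0$.

Hence $z\in X\times Y$. By concatenation, every $\mathcal D$-path from $\pi(z)$ has a lift starting at $z$. Such points $z$ are dense in $U$. So the closure $\Gamma$ of $U$ in $\mathbb R^n\times Y$ lies in $X\times Y$.

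*Step 3. The frontier of $U$ is small.* Let $z=(x,y)\in\Gamma$, and take a segment in $Y$ with midpoint $y$. Choose $z^\nu\in U\cap\pi^{-1}(\mathcal D)$ with $z^\nu\to z$. Approximate the segment by $\mathcal D$-paths with two edges and middle vertex $\pi(z^\nu)$. By Step 2 these have lifts through $z^\nu$. Lemma 4.1 now shows:

$$\text{every segment in $Y$ with midpoint $y$ has a lift through $z$.}\tag{4.1}$$

By (4.1) and Lemma 2.3b, $\Gamma$ contains no turning point.

Put $Z=\Gamma\setminus U$. This set is closed in $\mathbb R^n\times Y$. Its points are not stable, since $U$ is a component, and so they are degenerate. By (4.1) and Theorem 3.1 with $m=1$, the line through a good pair cannot meet $\pi(Z)$.

We claim that $\dim Z\le m-2$. For $m=1$ this means that $Z$ is empty. If the claim fails, Lemma 2.2a and (T4) show that $Z$ contains a smooth manifold of dimension $m-1$. By (F), $\pi$ has finite fibres on it. The rank theorem then shows that $\pi$ is an immersion of this manifold near a point of maximal rank. So $\pi(Z)$ contains a piece of a smooth hypersurface. The pairs whose line crosses this piece include a nonempty open set. This is impossible, since almost all pairs are good.

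*Step 4. The frontier is empty.* By Step 3, $H_c^{m-1}(Z)=0$. By (T1), the nonzero group $H_c^m(U)$ injects into $H_c^m(\Gamma)$. The set $\Gamma$ is connected, so Lemma 3.1 applies. Thus $\Gamma$ is open in $\Sigma$ and MFCQ holds on it.

Every nondegenerate point sufficiently close to a given point of $\Gamma$ lies in $\Gamma$, and hence in $U$. By Lemma 3.2 the indices of these points have the same parity. By Lemma 3.3 every point of $\Gamma$ is stable, so $\Gamma=U$.

Therefore $\pi:U\to Y$ is a proper local homeomorphism. Since $Y$ is connected, it is a finite covering. ■

There is also a consequence for continuous approximations of the first phase, such as fitted solution maps or feedback laws.

COROLLARY 4.1. *Under the assumptions of Theorem* 4.1, *let $x^\nu:Y\to X$ be continuous functions with $\rho(x^\nu(y),y)\to0$ locally uniformly. Then a subsequence converges locally uniformly to a continuous branch of stable points. Hence, if there is no such branch $Y\to X$, then $\sup_y\rho(x(y),y)$ is bounded away from zero over all continuous functions $x:Y\to X$.*

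PROOF. Apply Lemma 4.1 on countably many closed balls in $Y$ whose interiors cover $Y$. Take a diagonal subsequence and use Theorem 3.1. ■

## 5. Problems A and B: Iterated solutions

The following lemma is contained in the proof of [13, Theorem 3.1]. We include the argument because we also admit equality constraints.

LEMMA 5.1. *Let $\hat x$ be a stable local minimum of $(P_{\hat y})$, and let $x(y)$ be its continuation. There is a closed ball $B$ around $\hat x$ such that, for all $y$ near $\hat y$, the point $x(y)$ is the only minimum of $f(\cdot,y)$ on $B\cap M(y)$.*

PROOF. Choose a ball $B'$ around $\hat x$ such that $\hat x$ minimizes $f(\cdot,\hat y)$ on $B'\cap M(\hat y)$, and such that $x(y)$ is the only Fritz John point in $B'$ for $y$ near $\hat y$. Let $B$ have half the radius. A minimum on $B\cap M(\hat y)$ is a local minimum of $(P_{\hat y})$, so it equals $\hat x$.

Let $\bar x(y)$ be any minimum on $B\cap M(y)$. Since $f(\bar x(y),y)\le f(x(y),y)$, every limit point of $\bar x(y)$ as $y\to\hat y$ is a minimum on $B\cap M(\hat y)$. Hence $\bar x(y)\to\hat x$. For $y$ near $\hat y$, the point $\bar x(y)$ is thus interior to $B$. It is then a Fritz John point and equals $x(y)$. ■

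Let $N_0$ be given by finitely many $C^1$ equality and inequality constraints. For a locally Lipschitz function $\phi$, we call $\hat y$ stationary for (1.1) if the Kuhn-Tucker conditions hold with some element of Clarke's generalized gradient $\partial\phi(\hat y)$ in place of $D\phi(\hat y)$.

THEOREM 5.1. *Let the family $(P_y)$ be regular. Let $x(y)$ be a continuous branch of Fritz John points near $\hat y$, and put $\hat x=x(\hat y)$.*

a. *The function $\phi$ is Lipschitz near $\hat y$. If $\hat y$ is stationary for* (1.1), *then $(\hat x,\hat y)$ is stationary for* (P).

b. *If $\hat x$ is a local minimum of $(P_{\hat y})$ and $\hat y$ is a local minimum of* (1.1), *then $(\hat x,\hat y)$ is a local minimum of* (P).

PROOF. By Theorem 3.1, $\hat x$ is stable. In the situation of b, Lemma 5.1 gives $f(x,y)\ge\phi(y)\ge\phi(\hat y)$ for all nearby feasible points of (P).

For a, it suffices to show that $\phi$ is locally Lipschitz and that

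$$\partial\phi(\hat y)\subset\{D_yL(\hat x,\hat y,u)\mid u\text{ a multiplier at }\hat x\}.\tag{5.1}$$

Indeed, the Kuhn-Tucker conditions of the two phases then combine to those of (P).

Under (K1), the branch is Lipschitz and its multiplier is continuous [13, Remarks 2.2 and 3.2]. By [13, Lemma 2.1], $\phi$ is then a $C^1$-function with derivative $D_yL$.

Under (K2), $\hat x$ is a local minimum. By Lemma 5.1, $\phi$ is the optimal value after an inactive ball constraint is added. We apply the theorem of Gauvin and Dubeau [4]: for uniformly compact feasible sets and MFCQ at all optimal points, the optimal value is locally Lipschitz, and its generalized gradient lies in the convex hull of the vectors $D_yL$ at the optimal points. Here the optimal point is unique and the right-hand side of (5.1) is convex. This gives (5.1). ■

The perturbations in Lemma 2.1 do not respect sparsity or separability, and a problem with such structure need not be regular. For local minima with MFCQ, the following perturbations are enough:

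$$f+a^\top x+\tfrac{\epsilon}{2}\|x\|^2,\qquad c_k+b_k,\quad k\in K.\tag{5.2}$$

THEOREM 5.2. *For arbitrary $C^\infty$ data and almost all $(\epsilon,a,b)$, the family perturbed by* (5.2) *has the following property. If $x(y)$ is a continuous branch of local minima on an open set, and MFCQ holds along it, then every $x(y)$ is strongly stable.*

PROOF. For $S\subset S'\subset J$, let $N_S$ be the manifold of triples $(z,u,\xi)$ such that $S$ is independent at $z$, $u$ is supported on $I\cup S$, and $\xi$ is a unit vector in $T_S$. This manifold does not depend on the perturbation. On it we consider the maps

$$\Phi=\big(D_xL,\ (c_k)_{k\in I\cup S'}\big)\qquad\text{and}\qquad\big(\Phi,\ \xi^\top A(u)\xi\big).\tag{5.3}$$

Both are submersions with respect to $(\epsilon,a,b)$. On the set $\{w_0>0\}$, the maps (2.1) with $R\subset J$ are submersions with respect to $(a,b,w)$. Hence, for almost all $(\epsilon,a,b)$, zero is a regular value of all these finitely many maps. Fix such a perturbation. The proof of Lemma 2.2d shows that $W\cap\{w_0>0\}$ is an $m$-manifold.

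Let $\Gamma$ be the graph of the branch over an open ball $V$, and put $\tilde\Gamma=W_+\cap p^{-1}(\Gamma)$. By MFCQ, $\tilde\Gamma$ is a closed subset of the part of $W\cap\{w_0>0\}$ over $V$. The map $\tilde\Gamma\to\Gamma$ is proper with contractible fibres. So $\tilde\Gamma$ is connected, and by (T2) and (T3) it is a component of that part. In particular it is open in $W_+$. Since $p$ is proper, $\Gamma$ is open in $\Sigma$.

Let $z\in\Gamma$, let $u$ be a vertex of its multiplier polytope, and put $S=J_+(u)$ and $S'=J_0(z)$. Suppose that $\xi^\top A(u)\xi\le0$ for a unit vector $\xi\in T_S$. In case of equality, the second map in (5.3) is a submersion at $(z,u,\xi)$. In case of strict inequality, we use the first map and continuity. In both cases there are arbitrarily close triples in $N_S$ with

$$D_xL=0,\qquad c_k=0\ \ (k\in I\cup S),\qquad g_j<0\ \ (j\in J\setminus S),\qquad\xi^\top A(u)\xi<0.$$

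These give stationary points with independent active gradients and strict complementarity. They violate the second-order necessary condition, so they are not local minima. But they lie in $\Gamma$, because $\Gamma$ is open in $\Sigma$. This contradiction proves (K2). ■

REMARK 5.1. The parameter $\epsilon$ cannot be dropped, as $f=x^4-xy$ shows. Nor can MFCQ be dropped. For $\min\{-x\mid x^3-y\le0\}$ and all small $(\epsilon,a,b)$, the points $x(y)=(y-b)^{1/3}$ are local minima for $y$ near $b$, and $x(b)$ is not stationary.

Finally we turn to dynamic programming. Let $z=(x_1,\dots,x_N)$ consist of $N$ blocks, and put $y_s=(x_{s+1},\dots,x_N)$. We minimize $f(z)$ subject to constraints indexed by the disjoint union $K_1\cup\dots\cup K_N$. Those in $K_s$ do not depend on $x_1,\dots,x_{s-1}$.

Put $\phi_0=f$. We call $\hat z$ a *continuous iterated local minimum* if for $s=1,\dots,N$ there is a continuous function $\sigma_s$ near $\hat y_s$, with $\sigma_s(\hat y_s)=\hat x_s$, such that $\sigma_s(y_s)$ is a local minimum of $\phi_{s-1}(\cdot,y_s)$ under the constraints in $K_s$. Here

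$$\phi_s(y_s)=\phi_{s-1}(\sigma_s(y_s),y_s),$$

and $\sigma_N$ is just the point $\hat x_N$. No differentiability of the functions $\phi_s$, $s\ge1$, is assumed.

THEOREM 5.3. *Let the data be of class $C^\infty$, and perturb them by* (5.2) *with $z$ in place of $x$. For almost all $(\epsilon,a,b)$ the following holds. If $\hat z$ is a continuous iterated local minimum, and for each $s$ the constraints in $K_s$ satisfy MFCQ with respect to $x_s$ at $\hat z$, then $\hat z$ is a strongly stable local minimum of the whole problem.*

PROOF. Let $Q_s(y_s)$ be the problem of minimizing $f$ with respect to $(x_1,\dots,x_s)$ under the constraints in $K_1\cup\dots\cup K_s$. For $s=N$ we add a dummy parameter. The terms of the perturbation in $y_s$ do not affect the solutions of $Q_s(y_s)$. By Fubini's theorem, the conclusion of Theorem 5.2 therefore holds for all $N$ families outside a single null set.

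Each $Q_s$ satisfies MFCQ at $\hat z$, and hence at nearby feasible points. To see this, take a vanishing combination of active constraint gradients with nonnegative coefficients for the inequalities. Its $x_1$-component involves only $K_1$, so these coefficients vanish. Its $x_2$-component then involves only $K_2$, and so on.

Define the continuous functions

$$\tau_1=\sigma_1,\qquad\tau_s(y_s)=\big(\tau_{s-1}(\sigma_s(y_s),y_s),\ \sigma_s(y_s)\big).$$

Then $\phi_s(y_s)=f(\tau_s(y_s),y_s)$. We show by induction that $\tau_s(y_s)$ is a stable local minimum of $Q_s(y_s)$ for all $y_s$ near $\hat y_s$. For $s=1$ this is Theorem 5.2.

Assume the assertion for $s-1$, and fix $y_s$ near $\hat y_s$. Apply Lemma 5.1 to $Q_{s-1}$ at the parameter $(\sigma_s(y_s),y_s)$. For all feasible points of $Q_s(y_s)$ near $\tau_s(y_s)$ we obtain

$$f(x_1,\dots,x_s,y_s)\ \ge\ \phi_{s-1}(x_s,y_s)\ \ge\ \phi_s(y_s).$$

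So $\tau_s$ is a continuous branch of local minima of $Q_s$, and it is stable by Theorem 5.2. The case $s=N$ is the assertion of the theorem. ■

## References

[1] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

[2] Bredon, G. E. (1997). *Sheaf Theory*, 2nd ed. Springer, New York.

[3] Dontchev, A. L. and Rockafellar, R. T. (1996). Characterizations of Strong Regularity for Variational Inequalities over Polyhedral Convex Sets. *SIAM J. Optim.* **6** 1087–1105.

[4] Gauvin, J. and Dubeau, F. (1982). Differential Properties of the Marginal Function in Mathematical Programming. *Math. Programming Stud.* **19** 101–119.

[5] Gibson, C. G., Wirthmüller, K., du Plessis, A. A. and Looijenga, E. J. N. (1976). *Topological Stability of Smooth Mappings*. Lecture Notes in Math. **552**, Springer, Berlin.

[6] Golubitsky, M. and Guillemin, V. (1973). *Stable Mappings and Their Singularities*. Springer, New York.

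[7] Guddat, J., Guerra Vazquez, F. and Jongen, H. Th. (1990). *Parametric Optimization: Singularities, Pathfollowing and Jumps*. Teubner, Stuttgart, and Wiley, Chichester.

[8] Günzel, H. (1996). The Crease Structure of the Karush-Kuhn-Tucker Set in Parametric Optimization. *Math. Oper. Res.* **21** 783–792.

[9] Günzel, H. and Jongen, H. Th. (2006). Strong Stability Implies Mangasarian-Fromovitz Constraint Qualification. *Optimization* **55** 605–610.

[10] Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press, Princeton, N.J.

[11] Jiang, X., He, C., Hong, M. and Zhang, S. (2026). On the Nature of Regularity Assumptions in Bilevel Optimization with Constrained Lower-level Problem. arXiv:2605.14409.

[12] Jongen, H. Th., Jonker, P. and Twilt, F. (1986). Critical Sets in Parametric Optimization. *Math. Programming* **34** 333–353.

[13] Jongen, H. Th., Möbert, T. and Tammer, K. (1986). On Iterated Minimization in Nonconvex Optimization. *Math. Oper. Res.* **11** 679–691.

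[14] Kojima, M. (1980). Strongly Stable Stationary Solutions in Nonlinear Programs. In S. M. Robinson (Ed.), *Analysis and Computation of Fixed Points*. Academic Press, New York, 93–138.

[15] Kojima, M. and Hirabayashi, R. (1984). Continuous Deformation of Nonlinear Programs. *Math. Programming Stud.* **21** 150–198.

[16] Schecter, S. (1986). Structure of the First-Order Solution Set for a Class of Nonlinear Programs with Parameters. *Math. Programming* **34** 84–110.

[17] Spingarn, J. E. and Rockafellar, R. T. (1979). The Generic Nature of Optimality Conditions in Nonlinear Programming. *Math. Oper. Res.* **4** 425–430.

[18] Zhai, Y., Cui, Y. and Tsang, D. H. K. (2026). Decomposition and Successive Decomposition Methods and Algorithms for Nonconvex Optimization. arXiv:2605.15594.
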